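\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Guarantee for Migrant Resettlement\\ by Evolutionary Multi-objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Migrant resettlement can be modelled as the maximization of an $\epsilon$-approximately submodular function under $k$ matroid constraints. Liu, Gu, Qian, Mu and Tang showed that the evolutionary algorithm GSEMO comes arbitrarily close to the approximation ratio $1/(k+\frac1p+\frac{2\epsilon r}{1-\epsilon})$, where $p\ge1$ is a parameter and $r$ is the largest size of a feasible solution. Their proof imports a construction of Lee, Sviridenko and Vondr\'ak, which covers the difference of two solutions by a large family of overlapping exchanges. In this paper, we give a short self-contained proof that needs no such family. We replace the objective and all but two of the matroids by linear weights, and read an improving exchange off a single cycle. The proof works for arbitrary matroids and uses only Hall's theorem and basic properties of matroid rank. It also lowers the exponent of the ground set size in the running time from $2(k+1)p$ to $kp+1$.
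\end{abstract}

\section{Introduction}

The employment prospects of migrants depend on where they are placed, which makes resettlement an optimization problem~\cite{bansak}. To account for competition over jobs, G\"olz and Procaccia~\cite{golz} modelled it with an $\epsilon$-approximately submodular objective and $k$ matroid constraints on $n$ migrant-locality pairs. They obtained the ratio $1/(k+1+\frac{4\epsilon r}{1-\epsilon})$ for the greedy algorithm, where $r$ is the largest size of a feasible solution. Liu, Gu, Qian, Mu and Tang~\cite{liu} then introduced the evolutionary framework MR-EMO. Their main theorem states that MR-EMO with the algorithm GSEMO reaches the ratio $1/\alpha$, where
\begin{equation}\label{eq:alpha}
\alpha=k+\frac1p+\frac{2\epsilon r}{1-\epsilon}+\frac{(1+\epsilon)\delta r}{1-\epsilon},
\end{equation}
within $O\big(\frac{rn^{2(k+1)p}}{\delta}\log\frac{(1+\epsilon)r}{1-\epsilon}\big)$ expected iterations, for $k\ge2$, $p\ge1$ and $\delta>0$.

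The running time analysis in~\cite{liu} is short, and resembles that of Friedrich and Neumann~\cite{fn} for the (1+1)~EA with an exact objective. The difficulty is to show that a poor solution can be improved by a small exchange. For this, both papers rely on Lee, Sviridenko and Vondr\'ak~\cite{lsv}, whose argument has four parts.
\begin{enumerate}
\item For two matroids, the symmetric difference of two solutions is covered by feasible paths and cycles of an exchange digraph, each element exactly $2^q$ times for some $q$.
\item These paths and cycles are copied and cut into short pieces.
\item A generalization of Rota's exchange property to overlapping sets makes the pieces feasible in the other $k-2$ matroids, while bounding how often each element is deleted.
\item Two covering inequalities for submodular functions add up the effects of all the pieces.
\end{enumerate}
We know of no simpler proof for general matroids. The recent analysis of two matroids by Chekuri et al.~\cite{crsvz} still uses parts 1, 2 and 4. The analysis of $k$-exchange systems~\cite{fnsw} does not cover all matroid intersections, and the better ratios now known for large $k$~\cite{fw,st} concern different algorithms.

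In this paper, we prove the theorem of~\cite{liu} without constructing a cover. The family of exchanges in~\cite{lsv} serves all objectives at once, whereas only one exchange for the given objective is needed. We therefore begin by replacing the objective with linear weights. Each of the last $k-2$ matroids can then be replaced by prices, which are subtracted from the weights of incoming elements. For the two remaining matroids, we take a shortest cycle of non-negative score in the exchange digraph. A short segment of this cycle is the required exchange. It changes at most $kp+1$ elements in total, compared with $2(k+1)p$ in~\cite{liu}, so the running time bound improves as well.

The ingredients have precedents. The linear weights are the greedy vectors of Edmonds~\cite{edmonds}, and similar weights are common in local search~\cite{fw,st}. The submodularity behind our prices was used by Kleinberg and Weinberg~\cite{kw} for prophet inequalities. The matchings in the exchange digraph are due to Brualdi~\cite{brualdi}, and deducing feasibility from the minimality of a cycle is a classical idea in weighted matroid intersection~\cite[Chapter~41]{schrijver}. A small bonus on the weights of the current solution also appears in~\cite{hm}. From~\cite{lsv} we keep the special role of two matroids, the dummy elements, and the idea of cutting a long cycle. Our contribution is to combine these ideas so that the uniform cover, the generalized Rota property and the covering inequalities all become unnecessary. Every lemma we use is proved below.

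Sections~\ref{sec:problem} and~\ref{sec:framework} recall the problem and the algorithm. Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Migrant Resettlement}\label{sec:problem}

Let $N$ be a set of $n$ elements, which in the application are the migrant-locality pairs. We write $S+z$ and $S-z$ for $S\cup\{z\}$ and $S\setminus\{z\}$. For weights $u$ on elements, $u(S)=\sum_{z\in S}u(z)$. A set function $g$ is monotone if $g(S)\le g(T)$ for $S\subseteq T$, and submodular if $g(S+z)-g(S)\ge g(T+z)-g(T)$ for $S\subseteq T$ and $z\notin T$.

A matroid on $N$ is a non-empty family $\F$ of \emph{independent} sets that is closed under taking subsets and has the augmentation property: if $S,T\in\F$ and $|S|<|T|$, then $S+z\in\F$ for some $z\in T\setminus S$. All maximal independent subsets of a set $S$ have the same size $\rk(S)$, and $S$ \emph{spans} $z$ if $\rk(S+z)=\rk(S)$. Thus, for $S\in\F$ and $z\notin S$, we have $S+z\in\F$ iff $S$ does not span $z$. We use two basic facts~\cite[Chapter~39]{schrijver}. The rank is submodular, and if $S$ spans every element of $T$ and $T$ spans $z$, then $S$ spans $z$.

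\begin{definition}[Migrant Resettlement~\cite{golz,liu}]
Let $f:2^N\to\mathbb{R}$ be monotone and submodular with $f(\emptyset)=0$, and let $\F_1,\dots,\F_k$ be matroids on $N$. The task is to maximize $f$ over the \emph{feasible} sets, i.e., the members of $\bigcap_{i=1}^k\F_i$. The algorithm sees only a function $\hat f$ such that, for some $0\le\epsilon<1$,
\begin{equation}\label{eq:noise}
(1-\epsilon)f(X)\le\hat f(X)\le(1+\epsilon)f(X)\qquad\text{for all }X\subseteq N.
\end{equation}
\end{definition}

We denote the optimal value by $\OPT$ and the largest size of a feasible set by $r$. If $\OPT=0$, the empty set is optimal, so we assume $\OPT>0$ and hence $r\ge1$.

\section{MR-EMO Framework}\label{sec:framework}

The framework of~\cite{liu} identifies subsets of $N$ with vectors in $\{0,1\}^n$ and maximizes two objectives,
\[
f_1(X)=\begin{cases}\hat f(X)&\text{if $X$ is feasible,}\\-1&\text{otherwise,}\end{cases}
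\qquad f_2(X)=n-|X|.
\]
A solution \emph{weakly dominates} another if it is at least as good in both objectives, and \emph{dominates} it if it is moreover better in one. The algorithm MR-GSEMO begins with the population $P=\{\emptyset\}$ and repeats the following iteration.
\begin{enumerate}
\item Draw a parent uniformly from $P$.
\item Create an offspring $Y$ by flipping each bit of the parent independently with probability $1/n$.
\item Unless a member of $P$ dominates $Y$, remove the members that $Y$ weakly dominates and add $Y$.
\end{enumerate}
The variant MR-GSEMO-SR uses step~2 with probability $p_m>0$ and another mutation otherwise. Before step~3 it applies a repair operation, which leaves feasible offspring unchanged.

Step~3 alone gives the following properties. The empty set stays in $P$, being the only solution with $f_2=n$, and it dominates every infeasible solution. Hence all members of $P$ are feasible. No member weakly dominates another, so their sizes are distinct and $|P|\le r+1$. Finally, a solution is discarded only in favour of one that weakly dominates it. Therefore $F_{\max}=\max_{X\in P}\hat f(X)$ is the largest $\hat f$ value of any feasible solution seen so far.

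\section{Theoretical Analysis}\label{sec:theory}

We prove the main theorem of~\cite{liu} in the following sharper form, where $\alpha$ is given by Eq.~\eqref{eq:alpha}.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $p\ge1$ be integers, $0\le\epsilon<1$ and $\delta>0$. The expected number of iterations until the population of MR-GSEMO contains a feasible $X$ with $\alpha\cdot f(X)\ge\OPT$ is at most
\begin{equation}\label{eq:time}
e(r+1)\left(n+n^{kp+1}\log_{1+\delta}\frac{(1+\epsilon)r}{1-\epsilon}\right).
\end{equation}
\end{theorem}

The theorem rests on Lemma~\ref{lem:improve}, which provides one small improving exchange.

\begin{lemma}\label{lem:improve}
For every feasible $X$, there is a feasible $Y$ that differs from $X$ in at most $kp+1$ elements and satisfies
\[
r\cdot\big(f(Y)-f(X)\big)\ge\OPT-(k+1/p)\cdot f(X).
\]
\end{lemma}

We derive it from three lemmas. The first bounds a submodular function from below by linear weights.

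\begin{lemma}[Edmonds~\cite{edmonds}]\label{lem:linear}
Let $g$ be submodular on the subsets of $S=\{z_1,\dots,z_t\}$, with $g(\emptyset)=0$. Let $S_j=\{z_1,\dots,z_j\}$ and $u(z_j)=g(S_j)-g(S_{j-1})$. Then $u(T)\le g(T)$ for all $T\subseteq S$, with equality for $T=S_0,\dots,S_t$.
\end{lemma}

\begin{proof}
Build $T$ by adding its elements in order of index. By submodularity, adding $z_j$ changes $g$ by at least $u(z_j)$. If $T$ is one of $S_0,\dots,S_t$, the change is exactly $u(z_j)$.
\end{proof}

The second replaces a matroid by prices $\pi$, which pay for the deletions that the matroid forces.

\begin{lemma}\label{lem:price}
Let $X$ and $A$ be disjoint independent sets of a matroid, and let $w:X\to\mathbb{R}_{\ge0}$. There is $\pi:A\to\mathbb{R}$ with $\pi(A)\le w(X)$ such that, for every $W\subseteq A$, some $R\subseteq X$ satisfies
\[
(X\setminus R)\cup W\text{ is independent},\qquad |R|\le|W|,\qquad w(R)\le\pi(W).
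\]
\end{lemma}

\begin{proof}
List $X$ as $x_1,\dots,x_t$ with weights $w_1\ge\dots\ge w_t$, and put $w_{t+1}=0$ and $X_j=\{x_1,\dots,x_j\}$. Starting from $W$, scan $x_1,\dots,x_t$ and add each element that preserves independence. Let $R(W)$ be the set of rejected elements. After $j$ steps we hold a maximal independent subset of $W\cup X_j$, so
\[
|R(W)\cap X_j|=|W|+j-\rk(W\cup X_j).
\]
Taking $j=t$ gives $|R(W)|\le|W|$, and summation by parts gives
\[
-w(R(W))=\sum_{j=1}^t(w_j-w_{j+1})\big(\rk(W\cup X_j)-|W|-j\big).
\]
The right side is a submodular function of $W\subseteq A$ that vanishes at $\emptyset$. Apply Lemma~\ref{lem:linear} to it and set $\pi=-u$. Then $w(R(W))\le\pi(W)$ for all $W$, and $\pi(A)=w(R(A))\le w(X)$.
\end{proof}

The third treats two matroids with linear weights.

\begin{lemma}\label{lem:two}
Let $X,C\in\F_1\cap\F_2$ have size at most $r$. Let $A=C\setminus X$ and $B=X\setminus C$, and let $u:A\cup B\to\mathbb{R}$ be non-negative on $B$. There are $W\subseteq A$ and $R\subseteq B$ with $|W|\le p$, $|R|\le p+1$, $(X\setminus R)\cup W\in\F_1\cap\F_2$ and
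\[
u(W)-u(R)\ge\Delta:=\frac{u(A)-(1+1/p)\,u(B)}{r}.
\]
\end{lemma}

\begin{proof}
If $\Delta\le0$, take $W=R=\emptyset$. So let $\Delta>0$, which implies $A\ne\emptyset$. We may assume $|A|=|B|\le r$. Indeed, we can pad the smaller of $X$ and $C$ with new elements of weight $0$ that have no effect on independence, and drop them from $W$ and $R$ at the end.

\smallskip\noindent\textbf{Choosing a cycle.}
Form a digraph on $A\cup B$ with the following arcs, for $a\in A$ and $b\in B$:
\[
a\to b\ \text{ if }X-b+a\in\F_1,\qquad\qquad b\to a\ \text{ if }X-b+a\in\F_2.
\]
For each of the two matroids, its arcs contain a perfect matching between $A$ and $B$. Otherwise, by Hall's theorem, some $S\subseteq A$ has a set $T\subseteq B$ of neighbours along these arcs with $|T|<|S|$. In that matroid, augment $(X\cap C)\cup T$ by an element $a$ of the larger set $(X\cap C)\cup S$, and then by elements of $X$ until its size is $|X|$. The result is $X-b+a$ with $a\in S$ and $b\in B\setminus T$, contradicting the definition of $T$.

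The two matchings partition $A\cup B$ into directed cycles, possibly of length two. Give the vertices the scores
\[
s(a)=u(a)-\Delta\quad(a\in A),\qquad\qquad s(b)=-(1+1/p)\,u(b)\quad(b\in B).
\]
The total score is $(r-|A|)\Delta\ge0$, so one of these cycles has non-negative score. Among all directed cycles of the digraph with non-negative score, let $Z=(z_1,\dots,z_{2m})$ be a shortest one.

\smallskip\noindent\textbf{Exchanging along the cycle.}
Write $z^+$ and $z^-$ for the successor and predecessor of $z$ on $Z$, and let $h(z_j)=s(z_1)+\dots+s(z_j)$. For distinct vertices $y,z$ of $Z$, we claim that
\begin{equation}\label{eq:chord}
\text{if $y\to z^+$ is an arc, then }h(y)<h(z).
\end{equation}
Indeed, this arc and the part of $Z$ from $z^+$ to $y$ form a cycle that misses $z$. It is shorter than $Z$, so its score is negative. That score is $h(y)-h(z)$ or $h(y)-h(z)+s(Z)$, according as $y$ comes after or before $z$ in the list. As $s(Z)\ge0$, the claim follows.

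Now take any $W\subseteq A\cap Z$, and let $W^+$ and $W^-$ be its sets of successors and predecessors. In the first matroid, insert the elements $a\in W$ into $X\setminus W^+$ in non-increasing order of $h(a)$. If $a'$ is inserted before $a$, then $a'\to a^+$ is not an arc by Eq.~\eqref{eq:chord}, so $X-a^+$ spans $a'$. Thus $X-a^+$ spans every element of the current set. It does not span $a$, because $a\to a^+$ is an arc. Hence inserting $a$ preserves independence, and $(X\setminus W^+)\cup W\in\F_1$.

In the second matroid, insert the elements $a\in W$ into $X\setminus W^-$ in non-decreasing order of $h(a^-)$. If $a'$ is inserted before $a$, then $a^-\to a'$ is not an arc, by Eq.~\eqref{eq:chord} with $y=a^-$ and $z=(a')^-$. So $X-a^-$ spans the current set but not $a$, and $(X\setminus W^-)\cup W\in\F_2$. With $R=W^+\cup W^-$, we conclude that $(X\setminus R)\cup W\in\F_1\cap\F_2$.

\smallskip\noindent\textbf{Choosing a segment.}
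The inequality $s(Z)\ge0$ says that
\[
u(A\cap Z)-(1+1/p)\,u(B\cap Z)\ge m\Delta.
\]
If $m\le p$, take $W=A\cap Z$. Then $R=B\cap Z$, and $u(W)-u(R)\ge m\Delta\ge\Delta$ because $u(R)\ge0$. If $m>p$, consider the $m$ sets $W$ formed by $p$ cyclically consecutive elements of $A\cap Z$. Each has $|R|=p+1$. Every element of $A\cap Z$ lies in $p$ of the sets $W$, and every element of $B\cap Z$ lies in $R$ for $p+1$ of the choices. The average of $u(W)-u(R)$ is therefore
\[
\frac{p\cdot u(A\cap Z)-(p+1)\cdot u(B\cap Z)}{m}\ge p\Delta\ge\Delta,
\]
so one of the choices is as required.
\end{proof}

The three lemmas now combine directly.

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Let $C$ be an optimal solution, $A=C\setminus X$ and $B=X\setminus C$. Apply Lemma~\ref{lem:linear} to $f$ on $X\cup C$, listing $X$ first, and call the resulting weights $w$. Then $w(T)\le f(T)$ for all $T\subseteq X\cup C$ and $w(X)=f(X)$. By monotonicity, $w\ge0$ and $w(A)=f(X\cup C)-f(X)\ge\OPT-f(X)$.

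For $3\le i\le k$, let $\pi_i$ be the prices that Lemma~\ref{lem:price} gives for $X$, $A$ and $w$ in $\F_i$. Set $u=w-\sum_{i=3}^k\pi_i$ on $A$ and $u=w$ on $B$. Then $u(A)\ge\OPT-(k-1)f(X)$ and $u(B)\le f(X)$, so Lemma~\ref{lem:two} yields $W$ and $R$ with
\[
r\cdot\big(u(W)-u(R)\big)\ge\OPT-(k+1/p)\cdot f(X).
\]
For this $W$, let $R_i$ be the set that Lemma~\ref{lem:price} gives in $\F_i$, and put
\[
Y=\big(X\setminus(R\cup R_3\cup\dots\cup R_k)\big)\cup W.
\]
In each of the $k$ matroids, $Y$ is a subset of an independent set, so $Y$ is feasible. It differs from $X$ in at most $p+(p+1)+(k-2)p=kp+1$ elements. Finally,
\[
f(Y)-f(X)\ge w(Y)-w(X)\ge w(W)-w(R)-\sum_{i=3}^k\pi_i(W)=u(W)-u(R),
\]
where the second inequality uses $w\ge0$ and $w(R_i)\le\pi_i(W)$.
\end{proof}

It remains to count iterations, which we do in two phases as in~\cite{fn,liu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
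Suppose that a solution differs from some member of $P$ in $d\ge1$ elements. Whatever happened earlier, the next iteration generates it with probability at least
\begin{equation}\label{eq:prob}
\frac1{r+1}\cdot\frac1{n^d}\Big(1-\frac1n\Big)^{n-d}\ge\frac1{e(r+1)n^d}.
\end{equation}

By submodularity, an optimal solution contains an element $z$ with $f(\{z\})\ge\OPT/r$. The set $\{z\}$ is feasible and $\emptyset\in P$, so $\{z\}$ is generated within $e(r+1)n$ expected iterations. From then on, $F_{\max}\ge(1-\epsilon)\OPT/r$.

In any later iteration, let $X\in P$ attain $F_{\max}$, and suppose that $\alpha f(X)<\OPT$. The solution $Y$ of Lemma~\ref{lem:improve} then satisfies
\[
f(Y)>\Big(1+\frac{\alpha-k-1/p}{r}\Big)f(X)=\frac{(1+\epsilon)(1+\delta)}{1-\epsilon}\,f(X),
\]
so $\hat f(Y)>(1+\delta)\hat f(X)$ by Eq.~\eqref{eq:noise}. By Eq.~\eqref{eq:prob}, this iteration multiplies $F_{\max}$ by more than $1+\delta$ with probability at least $1/(e(r+1)n^{kp+1})$. Since $F_{\max}$ never decreases and never exceeds $(1+\epsilon)\OPT$, there are at most $\log_{1+\delta}\frac{(1+\epsilon)r}{1-\epsilon}$ such increases. Adding the expected waiting times gives Eq.~\eqref{eq:time}.
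\end{proof}

\begin{remark}
Theorem~\ref{thm:main} implies Theorem~1 of~\cite{liu}. The ratio is the same. The bound derived there is Eq.~\eqref{eq:time} with the larger exponent $2(k+1)p$ in place of $kp+1$, and is put in $O$-notation using $1/\log(1+\delta)=O(1/\delta)$. In the same notation, our bound is
\[
O\left(\frac{rn^{kp+1}}{\delta}\log\frac{(1+\epsilon)r}{1-\epsilon}\right).
\]
The statement in~\cite{liu} also follows for non-integer $p\ge1$, by applying Theorem~\ref{thm:main} to $\lceil p\rceil$ and noting that $k\lceil p\rceil+1\le2(k+1)p$.
\end{remark}

The second theorem of~\cite{liu} follows from the first just as it does there, and inherits the smaller exponent.

\begin{theorem}
Theorem~\ref{thm:main} holds for MR-GSEMO-SR, with the bound in Eq.~\eqref{eq:time} divided by $p_m$.
\end{theorem}

\begin{proof}
The properties of $P$ in Section~\ref{sec:framework} still hold. The offspring used in the proof of Theorem~\ref{thm:main} are feasible, so the repair does not alter them. The only change is a factor $p_m$ in Eq.~\eqref{eq:prob}.
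\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a self-contained proof of the approximation guarantee of Liu et al.~\cite{liu} for MR-GSEMO and MR-GSEMO-SR under arbitrary matroid constraints, with the exponent $kp+1$ in place of $2(k+1)p$. Once the objective and $k-2$ of the matroids are expressed by linear weights, one shortest cycle supplies the improving exchange. Lemma~\ref{lem:improve} does not refer to any algorithm, so it also reproves the $1/(k+1/p)$ guarantee of Lee, Sviridenko and Vondr\'ak~\cite{lsv} for local optima of monotone submodular functions. It may likewise be useful for MR-EMO with NSGA-II or MOEA/D, whose analysis is left open in~\cite{liu}.

\begin{thebibliography}{99}
\bibitem{bansak} K.~Bansak, J.~Ferwerda, J.~Hainmueller, A.~Dillon, D.~Hangartner, D.~Lawrence, and J.~Weinstein. Improving refugee integration through data-driven algorithmic assignment. \emph{Science}, 359(6373):325--329, 2018.

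\bibitem{brualdi} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1:161--167, 1969.

\bibitem{crsvz} C.~Chekuri, L.~Rohwedder, N.~Singer, J.~Vondr\'ak, and R.~Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

\bibitem{edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{fnsw} M.~Feldman, J.~Naor, R.~Schwartz, and J.~Ward. Improved approximations for $k$-exchange systems. In \emph{Proceedings of ESA}, 2011.

\bibitem{fw} M.~Feldman and J.~Ward. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473, 2026.

\bibitem{fn} T.~Friedrich and F.~Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. \emph{Evolutionary Computation}, 23(4):543--558, 2015.

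\bibitem{golz} P.~G\"olz and A.~D. Procaccia. Migration as submodular optimization. In \emph{Proceedings of AAAI}, 2019.

\bibitem{hm} M.~Hajiaghayi and D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

\bibitem{kw} R.~Kleinberg and S.~M. Weinberg. Matroid prophet inequalities. In \emph{Proceedings of STOC}, pages 123--136, 2012.

\bibitem{lsv} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. \emph{Mathematics of Operations Research}, 35(4):795--806, 2010.

\bibitem{liu} D.-X. Liu, Y.-R. Gu, C.~Qian, X.~Mu, and K.~Tang. Migrant resettlement by evolutionary multi-objective optimization. arXiv:2310.08896, 2023.

\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{st} N.~Singer and T.~Thiery. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843, 2026.
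\end{thebibliography}

\end{document}
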